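# Subquadratic $(1-1/e-\epsilon)$-Approximation for Monotone Submodular Maximization under Matroid and Knapsack Constraints Needs Exponential Dependence on $1/\epsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many value queries are needed to maximize a submodular function on $n$ elements under one matroid and one knapsack constraint. A recent manuscript claims the ratio $1/(6+\epsilon)$ with $O(n\log(1/\epsilon)/\epsilon)$ queries. We prove that a query bound of this form cannot reach $1-1/e-\epsilon$, the optimal ratio for monotone objectives.

For an absolute constant $c_0>0$, all small enough $\epsilon$ and all $n\ge 1/\epsilon$, every randomized algorithm with this ratio makes at least
$$\epsilon^{8}\, n\cdot\min\{n,\;2^{c_0/\epsilon}\}$$
queries. The bound holds for monotone objectives, a known partition matroid with unit capacities and rank at most $1/\epsilon$, and costs in $\{1,2\}$. Infeasible sets may be queried. On this class, the factor $2^{\Theta(1/\epsilon)}$ is tight when $\log\log n\le 1/\epsilon\le\log n$. Under a matroid alone, polynomial dependence on $1/\epsilon$ is known to suffice.

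It follows that the exact ratio $1-1/e$ needs $\Omega(n^2/\log^8 n)$ queries under both constraints. Our construction also shows that, for every large even $k$, the greedy ratio $1-(1-1/k)^k$ for a cardinality constraint needs at least $n^2/k^8$ queries under a partition matroid of rank $k$.

## 1. Introduction

Many selection tasks, such as personalized data summarization (Mirzasoleiman et al., 2016), combine a diversity rule with a budget. They lead to submodular maximization under a matroid and a budget constraint (SMMB): find a valuable independent set whose cost is at most $B$. Evaluating the objective is usually the expensive step, so algorithms are compared by their number of value queries.

Anonymous (n.d.) proposes two algorithms for SMMB. TwinGreedy2 is claimed to have ratio $1/19$ with $3n$ queries, and ITW is claimed to have ratio $1/(6+\epsilon)$ with $O(n\log(1/\epsilon)/\epsilon)$ queries. Their analysis does not treat optimal elements that are blocked by the matroid, and nothing below depends on it. We ask how far any algorithm with such a query bound can go.

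For non-monotone objectives of unbounded rank, ratios above $8/17$ already need exponentially many queries under a matroid alone (Feldman & Kuhnle, 2026). For monotone objectives, $1-1/e-\epsilon$ is achievable under both constraints in polynomial time for fixed $\epsilon$ (Chekuri et al., 2010). Table 1 shows two gaps in what is known about its cost.

(1) Under a matroid alone, the query complexity is polynomial in $1/\epsilon$. The algorithms we know for both constraints use a guessing step that is exponential in $1/\epsilon$.

(2) To our knowledge, no lower bound explains this difference. The known bounds at or below the ratio $1-1/e$ come from a cardinality constraint.

*Table 1. Value queries for monotone objectives. Here $k$ is the rank or the solution size.*

| Reference | Constraint | Ratio | Query complexity |
|---|---|---|---|
| (Anonymous, n.d.), claimed | both | $1/(6+\epsilon)$ | $O(n\log(1/\epsilon)/\epsilon)$ |
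| (Kobayashi & Terao, 2024), rank oracle | matroid | $1-1/e-\epsilon$ | $(n+k^{3/2})\,\mathrm{poly}(1/\epsilon,\log n)$ |
| (Chekuri et al., 2010) | both | $1-1/e-\epsilon$ | $n^{\mathrm{poly}(1/\epsilon)}$ |
| (Inamdar, 2026) | both | $1-1/e-\epsilon$ | $n^2\,2^{O((k^2/\epsilon)\log(k/\epsilon))}$ |
| (Peng & Rubinstein, 2025) | cardinality | constant | $\tilde\Omega(n)$ |
| (Jiang et al., 2026), deterministic | cardinality | $1-1/e$ | $\Omega(n^{4/3})$ |
| **This work**, small $\epsilon$ | both | $1-1/e-\epsilon$ | $\ge\epsilon^8n\min\{n,2^{c_0/\epsilon}\}$ |
| **This work** | both | $1-1/e$ | $\Omega(n^2/\log^8n)$ |

These gaps raise two questions.

**Q1:** Can $n\cdot\mathrm{poly}(1/\epsilon,\log n)$ queries give the ratio $1-1/e-\epsilon$ for monotone SMMB?

**Q2:** How much must an algorithm lose if it makes only $\lambda n$ queries?

**Our contributions and techniques.** All our lower bounds hold for randomized algorithms with unlimited computation and unrestricted queries.

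- First, we answer Q1 negatively. For small $\epsilon$ and $n\ge1/\epsilon$, at least $\epsilon^8n\min\{n,2^{c_0/\epsilon}\}$ queries are necessary (Theorem 5.3). Each part of our matroid has cheap and expensive elements, and the optimum takes an expensive element in a hidden half of the parts. A query detects an optimal element only if it contains a second one, or if it is correlated with the hidden half.

- Second, we bound the loss in Q2. For $\lambda\ge2$ and $n$ at least a constant times $\lambda^2$, the ratio is at most $1-1/e-\Omega(1/\log\lambda)$ (Corollary 5.4). We also show that the complexity on our class of instances is $n\cdot2^{\Theta(1/\epsilon)}$ when $\log\log n\le1/\epsilon\le\log n$ (Proposition 5.5).

- Finally, we separate partition matroids from cardinality constraints. On the classical hard instance with $k$ planted elements, an algorithm still gains a surplus of about $1/(2ek)$ over $1-1/e$. Our main technical step removes almost all of this surplus while keeping the function submodular on every set. As a result, for fixed $\delta>0$ and large even $k$, the ratio $1-1/e+\delta/k$ needs $n^2/k^8$ queries under a rank-$k$ partition matroid alone (Theorem 5.6).

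The constant $c_0$ is extremely small. Our results restrict the asymptotic form of a guarantee and do not give a numerically large gap.

**Paper Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 constructs the hard functions, Section 5 proves the lower bounds, and Section 6 concludes. Appendix A proves one calculus lemma.

## 2. Related Works

**Submodular Maximization under a Single Constraint.** For monotone objectives and a cardinality bound $k$, greedy has ratio $1-(1-1/k)^k$ with $O(nk)$ queries (Nemhauser et al., 1978). Calinescu et al. (2011) obtain $1-1/e$ for a matroid. Kobayashi & Terao (2024) and Terao (2026) obtain $1-1/e-\epsilon$ with subquadratic and nearly linear query complexity, respectively. For a knapsack, Sviridenko (2004) obtains $1-1/e$, and Jiang et al. (2026) do so with $O(n^2)$ queries. Ene & Nguyen (2019) obtain $1-1/e-\epsilon$ with $(1/\epsilon)^{O(1/\epsilon^4)}n\log n$ queries. Our lower bound does not apply to a knapsack alone.

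**Submodular Maximization under Matroid and Knapsack Constraints.** Chekuri et al. (2010) combine partial enumeration with dependent rounding. Inamdar (2026) gives algorithms parameterized by the solution size. For an intersection of two matroids, he obtains $1-1/e-\epsilon$ in time $n\cdot2^{O((k^2/\epsilon)\log(k/\epsilon))}$, even for non-monotone objectives. Our bound also covers two matroids, so some exponential factor is necessary there even if only value queries are counted.

**Query Lower Bounds.** We use two ideas of Nemhauser & Wolsey (1978): planting an optimum that is invisible to queries meeting it in few elements, and saturating the function on large sets. The comparison with a reference function is also standard (Vondrák, 2013). Li et al. (2022) and Peng & Rubinstein (2025) prove nearly linear lower bounds for constant ratios.

Two results are closest to ours. Jiang et al. (2026) perturb the function $1-e^{-|S|/k}$ to show that deterministic algorithms need $\Omega(n^{4/3})$ queries for the exact ratio $1-1/e$. Doron-Arad et al. (2024) rule out a fully polynomial approximation scheme for a linear objective under a matroid and a budget. Their hardness comes from a matroid hidden behind an oracle, whereas both of our constraints are public.

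## 3. Preliminaries

Let $E$ be a ground set of $n$ elements. A function $f:2^E\to\mathbb R_{\ge0}$ is *submodular* if
$$f(S\cup\{v\})+f(S\cup\{v'\})\ge f(S\cup\{v,v'\})+f(S)$$
for all $S$ and all distinct $v,v'\notin S$. It is *monotone* if $f(S)\le f(T)$ whenever $S\subseteq T$. A function is *supermodular* if it satisfies the reverse of the displayed inequality. We write $[k]=\{1,\dots,k\}$ and $w^+=\max\{w,0\}$, and $\log$ has base 2.

**Definition 3.1 (SMMB).** Given a submodular $f$ with $f(\emptyset)=0$, a matroid $(E,\mathcal I)$, additive costs $c$ and a budget $B$, maximize $f(S)$ subject to $S\in\mathcal I$ and $c(S)\le B$.

A *simple partition matroid* of rank $k$ splits $E$ into $k$ parts. A set is independent if it has at most one element in each part.

The algorithm knows $\mathcal I$, $c$ and $B$, and may query $f(S)$ for any $S\subseteq E$. It has *ratio* $\rho$ if it always returns a feasible set and the expected value of that set is at least $\rho\cdot\mathsf{opt}$. Its *query complexity* is the maximum, over instances, of the expected number of queries. We count the output as one query.

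We use Hoeffding's inequality (1963): if $Z$ is a sum of $m$ independent variables with values in $[0,h]$, then $\Pr[Z\le\mathbb EZ-\gamma]\le\exp(-2\gamma^2/(mh^2))$.

## 4. A Hard Family of Submodular Functions

Let $k$ be large and even, and let $n\ge2k$. Split $E$ into $2k$ *pools* $E_{i,t}$, with $i\in[k]$ and $t\in\{+1,-1\}$, each of size at least $n/(4k)$. We abbreviate the types $t$ to $+$ and $-$. Part $i$ of the matroid is $E_{i,+}\cup E_{i,-}$.

The hidden optimum is drawn as follows. For each $j\in[k/2]$, independently choose a uniform sign $\tau_{2j}$ and set $\tau_{2j-1}=-\tau_{2j}$. Then choose $o_i\in E_{i,\tau_i}$ uniformly and independently, and let $O=\{o_1,\dots,o_k\}$. Elements outside $O$ are *decoys*.

We use the following notations.

- A *state* is a tuple $x=(x_1,\dots,x_k)$, where $x_i\in\mathbb Z_{\ge0}^2$ counts the elements of each type in part $i$. The state of a set $S$ is $x(S)$, and $|\cdot|$ denotes the sum of the coordinates.
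- For a state $x$, put $p=\frac1k\sum_ix_i\in\mathbb R^2$, $s=p_++p_-$ and $z=p_+-p_-$.
- $\mathbf 1_t\in\mathbb R^2$ is the unit vector of type $t$. For a function of $y\in\mathbb Z^2_{\ge0}$, $\delta_t$ is the forward difference in direction $\mathbf 1_t$.
- For $a=(i,t)$, the state $x+a$ has one more element in pool $a$, and $\Delta_aH(x)=H(x+a)-H(x)$.
- $A\subseteq[k]$ indexes the optimal elements that are *missing* from a set. Put $\alpha=|A|/k$ and $\alpha_t=|\{i\in A:\tau_i=t\}|/k$.

**The leading term.** Fix $0<\gamma\le1/100$. Fix a smooth $\varphi:\mathbb R\to\mathbb R$, each of whose derivatives is bounded, such that
$$\varphi(0)=1,\qquad|\varphi-1|,\,|\varphi'|\le\gamma,\qquad|\varphi''|,\,|\varphi'''|,\,|\varphi''''|\le1/100.\tag{1}$$
Define $u(p)=e^{-s}\varphi(z)$ and
$$u_{t_1\cdots t_j}=(-1)^j\frac{\partial^ju}{\partial p_{t_1}\cdots\partial p_{t_j}}=e^{-s}\prod_{l=1}^j\Big(1-t_l\frac d{dz}\Big)\varphi(z).$$
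Expanding the product and using (1), we get
$$\tfrac12e^{-s}\le u_{t_1\cdots t_j}\le\tfrac32e^{-s}\quad(j\le4),\qquad\tfrac12(u_++u_-)=u.\tag{2}$$
In particular, $u_{t_1\cdots t_j}$ decreases in both coordinates for $j\le3$. To first order, a set with decoy state $x$ and missing indices $A$ will have value $1-\sum_t\alpha_tu_t(p)$.

**The terms of order $1/k$.** Let $\theta=1-\gamma$, $R=\lceil\gamma^{-3}\rceil$ and $L_0=2^R$, so that $1/L_0\le\gamma^3$. We write $\operatorname{avg}_L$ for the average over the $R$ scales $L\in\{2^R,2^{R+1},\dots,2^{2R-1}\}$. Fix three auxiliary functions:

- a smooth convex $\Phi$ with $\Phi(w)=0$ for $w\le\gamma$ and $\Phi(w)=w-3\gamma/2$ for $w\ge2\gamma$, so that $0\le\Phi'\le1$;
- a smooth $\psi$ on $[0,\infty)$ with $\psi(\mu)=\mu^2/2$ on $[0,1]$, $0\le\psi'(\mu)\le\min\{\mu,2\}$, and $\psi''$ bounded;
- $\nu(m)=L_0(1-e^{-m/L_0})$, whose difference $\delta\nu(m)=\nu(m+1)-\nu(m)$ lies in $[0,1]$ and changes by at most $1/L_0$ when $m$ increases by one.

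For $v\in\{u,u_+,u_-\}$ and $y\in\mathbb Z_{\ge0}^2$, let
$$Q_Lv(p,y)=L^2\Big[v\big(p+\tfrac yL\big)-v(p)-\nabla v(p)\cdot\tfrac yL\Big],$$
$$b_{L,t}(p,y)=L^2\Big[u\big(p+\tfrac{y+\mathbf 1_t}L\big)-u\big(p+\tfrac yL\big)-u\big(p+\tfrac{\mathbf 1_t}L\big)+u(p)\Big].$$
We average these local quantities over the parts:
$$Xv(x)=\frac1k\sum_i\operatorname{avg}_LQ_Lv(p,x_i),\qquad\mu(x)=\frac1k\sum_i\nu(|x_i|),\qquad Y(x)=e^{-s}\big(\psi(\mu)-12\gamma s\big),$$
$$W_L(x,A)=\frac1k\sum_{i\in A}\big(2\gamma+e^sb_{L,\tau_i}(p,x_i)\big),\qquad G(x,A)=e^{-s}\operatorname{avg}_L\Phi\big(W_L(x,A)\big).$$
The main object is
$$V(x,A)=\sum_t\alpha_t\Big[u_t(p)-\frac\theta kXu_t(x)\Big]+\frac1k\Big[\alpha Y(x)+\theta G(x,A)-\theta\alpha\,G(x,[k])\Big].\tag{3}$$
We have $V(x,\emptyset)=0$. Since $\tau$ has $k/2$ signs of each type, (2) shows that
$$V_0(x):=V(x,[k])=u(p)-\frac\theta kXu(x)+\frac1kY(x)\tag{4}$$
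does not depend on $\tau$.

The terms have the following roles. The term $X$ nearly cancels the overlap between the first few decoys in one part. The term $G$ does the same for $o_i$ and the decoys in its part. This would violate submodularity when few optimal elements are missing, so $\Phi$ switches the scales off one at a time as $A$ shrinks. Both cancellations raise marginal gains, and $Y$ uses the resulting slack to lower the value of decoy solutions.

**The final correction.** The gain of $o_i$ under $V$, for $i\in A$, is
$$m_i(x,A)=V(x,A)-V(x,A\setminus\{i\}).$$
When no optimal element is present, a decoy in the same pool gains more by the amount
$$D_i(x)=-\Delta_{(i,\tau_i)}V_0(x)-m_i(x,[k]).$$
We make up this difference whenever it is nonnegative:
$$C(x,A)=\frac{|A|}{k-1}\max_{i\notin A}D_i(x)^+,\qquad U=V-C,$$
where an empty maximum is $0$. By construction,
$$U(x,\emptyset)=0,\qquad U(x,[k])=V_0(x),\qquad U(x,[k]\setminus\{i\})=V_0\big(x+(i,\tau_i)\big)\ \text{ if }D_i(x)\ge0.\tag{5}$$

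Let $M=\lceil3k\ln k\rceil$. For $|S|\le M$, the *hard function* $f$ and the *reference function* $g$ are
$$f(S)=1-\max\big\{U\big(x(S\setminus O),\{i:o_i\notin S\}\big),\,k^{-2}\big\},\qquad g(S)=1-\max\{V_0(x(S)),\,k^{-2}\}.$$
For $|S|>M$, both equal $1-k^{-2}$. Note that $g$ does not depend on $\tau$ or $O$.

We begin the analysis with the local quantities.

**Lemma 4.1.** *For every scale $L$, all $p,y\ge0$ and all types $t,t',t''$:*

**a)** $0\le b_{L,t}\le2Le^{-s}$, $\quad0\le\delta_{t'}b_{L,t}\le u_{tt'}(p)$, *and* $\;-2e^{-s}/L\le\delta_{t'}\delta_{t''}b_{L,t}\le0$.

**b)** $0\le\delta_{t'}\delta_{t''}Q_Lu_t\le u_{tt't''}(p)$.

**c)** $\delta_tQ_Lu(p,y)=b_{L,t}(p,y)+Q_Lu(p,\mathbf 1_t)$, *and* $\;0\le\frac12u_{tt}(p)-Q_Lu(p,\mathbf 1_t)\le e^{-s}/L$.

**d)** $\frac12(b_{L,+}+b_{L,-})\ge(1-3\gamma)e^{-s}\nu(|y|)$.

*Proof.* The fundamental theorem of calculus gives
$$b_{L,t}=L\int_0^1\Big[u_t\big(p+\tfrac{r\mathbf 1_t}L\big)-u_t\big(p+\tfrac{r\mathbf 1_t+y}L\big)\Big]dr=\int_0^1\!\!\int_0^1\sum_{t'}y_{t'}\,u_{tt'}\big(p+\tfrac{r\mathbf 1_t+r'y}L\big)\,dr\,dr'.\tag{6}$$
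The first form and (2) give the bounds on $b_{L,t}$. In the same way, $\delta_{t'}b_{L,t}$ is an average of $u_{tt'}$ over points that are coordinatewise at least $p$. Both $-L\,\delta_{t'}\delta_{t''}b_{L,t}$ and $\delta_{t'}\delta_{t''}Q_Lu_t$ are such averages of $u_{tt't''}$. These functions are positive and decreasing, which proves a) and b).

The identity in c) follows from the definitions. The estimate follows from (2) and
$$Q_Lu(p,\mathbf 1_t)=\int_0^1(1-r)\,u_{tt}(p+r\mathbf 1_t/L)\,dr.$$

For d), put $p'=p+r'y/L$ in (6). By (2), $u_{tt'}(p'+r\mathbf 1_t/L)\ge u_{tt'}(p')-2e^{-|p'|}/L$. The average of the right side over $t$ is
$$u_{t'}(p')-2e^{-|p'|}/L\ge(1-2\gamma-2/L)e^{-|p'|}\ge(1-3\gamma)e^{-s-r'|y|/L_0}.$$
Multiply by $y_{t'}$, sum over $t'$, and integrate over $r'$. □

From now on, $\gamma,\varphi,\Phi,\psi$ are fixed and $k\to\infty$. The notation $O^*(\cdot)$ hides constants that depend on these choices, and a fixed power of $\log k$. All $O^*$ and $o(1)$ terms are uniform in $\tau$, $A$, the indices, and the states with $|x|\le2M$. On these states $s=O(\log k)$.

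**Lemma 4.2.** *Let $w_i(z,y)$, $i\in[k]$, satisfy $|\partial_z^jw_i|\le K(1+|y|)$ and $|\partial_z^j\delta_tw_i|\le K$ for $j\le2$ and a constant $K$. Let $\Gamma$ be a fixed smooth function with bounded first and second derivatives. Put*
$$Z(x)=\frac1k\sum_iw_i(z,x_i),\qquad H(x)=e^{-s}\Gamma(Z(x)).$$
*Then, for $a=(i,t)$ and $a'=(i',t')$, we have $\Delta_aZ=O^*(1/k)$, $\Delta_aH=O^*(e^{-s}/k)$, and*
$$\Delta_a\Delta_{a'}H=\mathbb 1[i=i']\,\frac{e^{-s}}k\,\Gamma'(Z)\,\delta_t\delta_{t'}w_i(z,x_i)+O^*(e^{-s}/k^2).$$

The proof is a Taylor expansion and appears in Appendix A. The functions $e^sQ_Lv$, $e^sb_{L,t}$ and $\nu(|y|)$ depend only on $(z,y)$ and satisfy the hypotheses on $w_i$. Hence the lemma applies to $Xv$, to each term $e^{-s}\Phi(W_L)$ of $G$, and to $e^{-s}\psi(\mu)$. The remaining term $-12\gamma se^{-s}$ of $Y$ has first differences $O^*(e^{-s}/k)$ and second differences $O^*(e^{-s}/k^2)$.

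The next lemma controls $D_i$ through a statistic that measures how $x$ relates to $\tau$:
$$\beta(x)=\frac{e^s}k\sum_i\operatorname{avg}_Lb_{L,\tau_i}(p,x_i).$$

**Lemma 4.3.** *For large $k$, all $|x|\le M+2$, and all $i$ and $a$:*

**a)** $D_i(x)=O^*(e^{-s}/k^2)$ *and* $|\Delta_aD_i(x)|\le3\gamma^3e^{-s}/k^2$.

**b)** *If $\beta(x)\ge(1-3\gamma)\mu(x)-\gamma$, then $D_i(x)\ge0$.*

*Proof.* Write $t=\tau_i$. Removing $i$ from $A$ lowers $W_L$ by $(2\gamma+e^sb_{L,t}(p,x_i))/k=O^*(1/k)$. Expanding $\Phi$ in (3) gives
$$m_i(x,A)=\frac{u_t}k+\frac1{k^2}\Big[Y-\theta Xu_t-\theta G(x,[k])+\theta\operatorname{avg}_L\Phi'\big(W_L(x,A)\big)\big(2\gamma e^{-s}+b_{L,t}(p,x_i)\big)\Big]+O^*\Big(\frac{e^{-s}}{k^3}\Big).\tag{7}$$
For $A=[k]$ we have $W_L\ge2\gamma$. Thus $\Phi'(W_L)=1$ and $G(x,[k])=e^{-s}(\beta+\gamma/2)$.

Next we add a decoy to pool $(i,t)$. First change $x_i$ with $p$ held fixed, and then move $p$ by $\mathbf 1_t/k$. Using Lemma 4.1c) and $\partial Q_Lu/\partial p_t=-Q_Lu_t$, we get
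$$\begin{aligned}
\Delta_{(i,t)}u&=-\frac{u_t}k+\frac{u_{tt}}{2k^2}+O^*(e^{-s}/k^3),\\
\Delta_{(i,t)}Xu&=\frac1k\Big[-Xu_t+\operatorname{avg}_L\big(b_{L,t}(p,x_i)+Q_Lu(p,\mathbf 1_t)\big)\Big]+O^*(e^{-s}/k^2),\\
\Delta_{(i,t)}Y&=\frac1k\Big[-Y+e^{-s}\big(\psi'(\mu)\,\delta\nu(|x_i|)-12\gamma\big)\Big]+O^*(e^{-s}/k^2).
\end{aligned}$$
Substitute these expansions and (7) into the definition of $D_i$. The terms $u_t$, $Xu_t$, $Y$ and $b_{L,t}(p,x_i)$ cancel, leaving
$$k^2e^sD_i=\theta\beta-\psi'(\mu)\,\delta\nu(|x_i|)+12\gamma-\tfrac32\theta\gamma-\zeta_t(z)+o(1).\tag{8}$$
Here $\zeta_t(z)=e^s\big(\frac12u_{tt}-\theta\operatorname{avg}_LQ_Lu(p,\mathbf 1_t)\big)$ has bounded derivative. By (2) and Lemma 4.1c), $0\le\zeta_t\le\frac34\gamma+\gamma^3\le\gamma$.

The right side of (8) is bounded. One step $x\to x+a$ changes $\beta$, $\mu$ and $z$ by $O^*(1/k)$, and changes $\delta\nu(|x_i|)$ by at most $\gamma^3$. So it changes (8) by at most $2\gamma^3+o(1)$, which proves a).

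Under the hypothesis of b),
$$\theta\beta\ge(1-4\gamma)\mu-\gamma\ge\min\{\mu,2\}-9\gamma.$$
Since $\psi'(\mu)\,\delta\nu\le\min\{\mu,2\}$, the right side of (8) is at least $\gamma/2-o(1)$. □

**Lemma 4.4.** *For large $k$, all $|x|\le M+1$, all $A$ and all pools $a,a'$:*

**a)** $\Delta_a\Delta_{a'}U(x,A)\ge0$.

**b)** $\Delta_aU(x,A)\le\Delta_aU(x,A\setminus\{i\})$ *for* $i\in A$.

**c)** $U(x,\cdot)$ *is supermodular.*

**d)** $\Delta_aU(x,A)\le0$, *and* $U(x,A\setminus\{i\})\le U(x,A)$ *for* $i\in A$.

*Proof.* Taking positive parts and maxima does not increase the largest change. So Lemma 4.3a) gives
$$|\Delta_aC(x,A)|\le6\gamma^3\alpha e^{-s}/k^2\qquad(|x|\le M+2).\tag{9}$$

**a)** The claim is trivial for $A=\emptyset$. Otherwise, let $t',t''$ be the types of $a,a'$. We bound the second difference of each term of $U$ from below, in units of $\alpha e^{-s}/k^2$.

- By Lemmas 4.2 and 4.1b), the first sum in (3) contributes at least $(1-\theta)k^{-2}\sum_t\alpha_tu_{tt't''}-O^*(\alpha e^{-s}/k^3)$. This is at least $\gamma/2-o(1)$ units.
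- The term $\alpha Y/k$ contributes at least $-2\gamma^3-o(1)$ units.
- The term $-\theta\alpha G(x,[k])/k$ contributes at least $-o(1)$ units, since the second differences of $b_{L,t}$ are nonpositive.
- The term $-C$ contributes at least $-12\gamma^3$ units, by (9).

It remains to treat $\theta G(x,A)/k$. At every state, Lemma 4.1a) gives $W_L(x,A)\le3\alpha L$. So a scale with $L\le\gamma/(3\alpha)$ contributes exactly zero. By Lemmas 4.2 and 4.1a), each larger scale contributes at least
$$-\frac1R\Big(\frac2L+O^*(1/k)\Big)\frac{e^{-s}}{k^2}.$$
If a larger scale exists, then $\alpha>\gamma/(3\cdot4^R)$, so the error terms amount to $o(1)$ units. The scales are powers of two, so the sum of $2/L$ over the larger scales is at most $12\alpha/\gamma$. Hence this term contributes at least $-12/(\gamma R)-o(1)\ge-12\gamma^2-o(1)$ units.

The total is at least $\gamma/2-12\gamma^2-14\gamma^3-o(1)$ units, which is positive because $\gamma\le1/100$.

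**b)** Let $a=(j,t')$ and apply $\Delta_a$ to (7). The first term changes by $-u_{tt'}/k^2+O^*(e^{-s}/k^3)$. The bracket changes by $O^*(e^{-s}/k)$, apart from the effect of changing the argument $x_i$ of $b_{L,t}(p,x_i)$ when $j=i$. By Lemma 4.1a), this effect is at most $\theta u_{tt'}$. Therefore
$$\Delta_am_i(x,A)\le-\big(\gamma/2-o(1)\big)e^{-s}/k^2.$$
By (9), the terms $C(x,A)$ and $C(x,A\setminus\{i\})$ add at most $12\gamma^3e^{-s}/k^2$, so the sum remains negative.

**c)** As a function of $A$, $V$ is a modular function plus $\theta G(x,A)/k$. Each $\Phi(W_L)$ is a convex function of a modular function with nonnegative weights, so it is supermodular.

For $C$, note that $h(A)=\max_{i\notin A}D_i^+$ is submodular and nonincreasing. The second difference of $|A|h(A)$ in distinct $i,j\notin A$ equals $|A|$ times the second difference of $h$, plus
$$\big[h(A\cup\{i,j\})-h(A\cup\{i\})\big]+\big[h(A\cup\{i,j\})-h(A\cup\{j\})\big].$$
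All these terms are nonpositive, so $-C$ is supermodular.

**d)** Repeated use of b) gives $\Delta_aU(x,A)\le\Delta_aU(x,\emptyset)=0$. By (7) and Lemma 4.3a),
$$U(x,A)-U(x,A\setminus\{i\})=u_{\tau_i}/k+O^*(e^{-s}/k^2)>0.\qquad\square$$

**Theorem 4.5.** *Fix $\gamma\in(0,1/100]$ and $\varphi$ as in (1). For every large enough even $k$ and every outcome of $(\tau,O)$, the functions $f$ and $g$ are monotone and submodular, with values in $[0,1]$. Moreover, $f(\emptyset)=g(\emptyset)=0$ and $f(O)=1-k^{-2}$.*

*Proof.* Suppose $M\le|S|\le M+1$. The state $x(S\setminus O)$ then has $s\ge3\ln k-1$. By Lemma 4.4d) and (4),
$$U(x,A)\le V_0(x)\le2e^{-s}\le k^{-2}.$$
So the formula $f=1-\max\{U,k^{-2}\}$ holds for all $|S|\le M+1$, and $f=1-k^{-2}$ for all $|S|\ge M$. It therefore suffices to check monotonicity and the submodular inequality at base sets of size at most $M-1$.

At such sets, Lemma 4.4 shows that $U$ is nonincreasing and supermodular as a function of $S$. Parts a), b) and c) treat two decoys, a decoy and an optimal element, and two optimal elements, respectively. The convex nondecreasing map $w\mapsto\max\{w,k^{-2}\}$ preserves this pair of properties. The same argument with $A=[k]$ treats $g$.

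Finally, $V_0(0)=\varphi(0)=1$ and $U(0,\emptyset)=0$, which give the stated values. □

## 5. Query Lower Bounds

We first show that an algorithm with few queries cannot distinguish $f$ from $g$. Put $\kappa=\gamma^2/(4\cdot16^R)$ and
$$\pi=\frac{k^6}{n^2}+\frac{2k^4e^{-\kappa k}}n.$$

**Lemma 5.1.** *Let $k$ be large and even. Fix any constraint that does not depend on $(\tau,O)$, and let $g^*$ be the largest value of $g$ on a feasible set. An algorithm with query complexity $q$, run on $f$, returns a set $S$ with*
$$\mathbb E f(S)\le g^*+q\pi,$$
*where the expectation includes the choice of $(\tau,O)$. If $\varphi\equiv1$, then $\pi$ may be replaced by $k^6/n^2$.*

*Proof.* We claim that $\Pr[f(S)\ne g(S)]\le\pi$ for every fixed $S$. We may assume $|S|\le M$.

For a fixed state $x$, the statistic $\beta(x)$ is a sum of $k/2$ independent variables, one for each pair of parts. By Lemma 4.1a), each lies in $[0,4\cdot4^R/k]$. By Lemma 4.1d), $\mathbb E\beta(x)\ge(1-3\gamma)\mu(x)$. Hoeffding's inequality shows that the hypothesis of Lemma 4.3b) fails with probability at most $e^{-\kappa k}$.

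Call $\tau$ *bad* if this hypothesis fails at one of the at most $2k$ states obtained from $x(S)$ by deleting one element. Then $\Pr[\tau\text{ is bad}]\le2ke^{-\kappa k}$. If $\varphi\equiv1$, then $\beta$ does not depend on $\tau$, so no $\tau$ is bad.

By (5), $f(S)=g(S)$ when $S\cap O=\emptyset$. By (5) and Lemma 4.3b), the same holds when $|S\cap O|=1$ and $\tau$ is not bad. Given any $\tau$, the events $o_i\in S$ are independent, and their probabilities sum to at most $4kM/n\le k^3/n$. Hence
$$\Pr[f(S)\ne g(S)]\le\Big(\frac{k^3}n\Big)^2+2ke^{-\kappa k}\cdot\frac{k^3}n=\pi.$$

Now run the algorithm on $g$, which is a valid objective by Theorem 4.5. Its queries are independent of $(\tau,O)$, and their expected number is at most $q$. So with probability at least $1-q\pi$, the functions $f$ and $g$ agree on all of them, including the output. In that event, the run on $f$ with the same random bits is identical and returns value at most $g^*$. Otherwise it returns value at most $1$. □

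**Lemma 5.2.** *If $S$ has at most one element in each part, then its state $x$ satisfies*
$$1-g(S)\ge V_0(x)\ge e^{-s}\Big[\varphi(z)-\frac{s(1-s)+s\varphi''(z)+30\gamma}{2k}\Big].$$

*Proof.* Here $s\le1$ and each $x_i$ is $0$, $\mathbf 1_+$ or $\mathbf 1_-$. We have $u_{tt}=e^{-s}(\varphi-2t\varphi'+\varphi'')$, so Lemma 4.1c) gives
$$0\le Xu(x)\le\tfrac12\sum_tp_tu_{tt}\le\tfrac12se^{-s}\big(1+3\gamma+\varphi''(z)\big).$$
Also $\mu=s\nu(1)\in[(1-\gamma)s,\,s]$, so $Y\ge e^{-s}(s^2/2-13\gamma)$. Substitute both bounds into (4). □

At $s=1$ and $z=0$, a sufficiently negative $\varphi''(0)$ pushes $g$ below $1-1/e$. The knapsack will exclude bases with $z>0$, and a small tilt in $\varphi$ will make bases with $z<0$ no better.

**Theorem 5.3.** *There are absolute constants $c_0,\epsilon_0\in(0,1)$ such that the following holds for all $0<\epsilon\le\epsilon_0$ and $n\ge1/\epsilon$. Consider SMMB on $n$ elements with a monotone objective, a simple partition matroid of rank at most $1/\epsilon$, and costs in $\{1,2\}$. Every randomized algorithm with ratio $1-1/e-\epsilon$ on these instances has query complexity at least*
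$$\epsilon^8\,n\cdot\min\{n,\,2^{c_0/\epsilon}\}.$$

*Proof.* Take $\gamma=10^{-9}$ and
$$\varphi(z)=1-\frac\gamma{900}(1-\cos300z)-\frac{2\gamma}3\sin z.$$
Then $|\varphi-1|,|\varphi'|\le\gamma$. The derivatives of orders two to four are at most $(9\cdot10^6+1)\gamma<1/100$ in absolute value, so (1) holds. Also $\varphi''(0)=-100\gamma$. For $z\in[-1,0]$, the bounds $1-\cos300z\le300|z|$ and $\sin|z|\ge5|z|/6$, together with (1), give
$$\varphi(z)\ge1+\gamma|z|/5,\qquad\varphi''(z)\le-100\gamma+|z|/100.\tag{10}$$

Let $k$ be the largest even integer with $k\le4\gamma/\epsilon$. It is as large as we need once $\epsilon_0$ is small enough. Give cost $2$ to type $+$ and cost $1$ to type $-$, and set $B=3k/2$. Then $O$ is feasible. A set costs $k(3s+z)/2$, so every feasible set satisfies
$$s\le1,\qquad-1\le z\le3(1-s).$$
We bound $g$ on feasible sets in two cases.

**Case 1.** $s=1$. Then $z\in[-1,0]$. For large $k$, Lemma 5.2 and (10) give
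$$1-g(S)\ge\frac1e\Big[1+\frac{\gamma|z|}5+\frac{70\gamma-|z|/100}{2k}\Big]\ge\frac1e\Big(1+\frac{35\gamma}k\Big).$$

**Case 2.** $s<1$. Then $d=1-s\ge1/k$. We have $\varphi(z)\ge1-3\gamma d$, by (10) if $z\le0$ and by $|\varphi'|\le\gamma$ otherwise. The fraction in Lemma 5.2 is at most $0.14/k\le0.14d$. Hence
$$1-g(S)\ge\frac{e^d}e\Big(1-\frac d5\Big)\ge\frac1e\Big(1+\frac d2\Big)\ge\frac1e\Big(1+\frac{35\gamma}k\Big).$$

In both cases $g(S)\le1-1/e-12\gamma/k$, so the same bound holds for $g^*$. On the other hand, $\epsilon\le4\gamma/k$ and $\mathsf{opt}\ge1-k^{-2}$. For large $k$, the algorithm must therefore obtain expected value at least $1-1/e-8\gamma/k$. Lemma 5.1 now gives
$$q\ge\frac{4\gamma}{k\pi}\ge\frac\gamma{k^7}\,n\min\{n,e^{\kappa k}\}\ge\frac n{k^8}\min\{n,e^{\kappa k}\}.$$
Since $2\gamma/\epsilon\le k\le1/\epsilon$, the theorem holds with $c_0=2\gamma\kappa$. □

The same proof gives two variants. First, the bound holds if the algorithm may spend $(1+\epsilon)B$, because the costs and $B$ are integers and $\epsilon B<1$. Second, it holds if the knapsack is replaced by the matroid that allows at most $k/2$ elements of type $+$. Indeed, $O$ stays feasible, and every common independent set satisfies the original budget.

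**Corollary 5.4.** *The following hold for randomized algorithms for monotone SMMB.*

**a)** *Fix $\sigma\in(0,1]$. If the ratio $1-1/e-\epsilon$ is achieved with $h(\epsilon)\,n^{2-\sigma}$ queries for all $n$, then $h(\epsilon)\ge\frac12\epsilon^82^{\sigma c_0/\epsilon}$ for all small enough $\epsilon$.*

**b)** *There are absolute constants $c_1,K_1>0$ such that, for $\lambda\ge2$ and $n\ge K_1\lambda^2$, no algorithm with query complexity $\lambda n$ has ratio $1-1/e-c_1/\log\lambda$.*

**c)** *The ratio $1-1/e$ requires $\Omega(n^2/\log^8n)$ queries, even for rank $O(\log n)$.*

*Proof.* We apply Theorem 5.3. For a), take $n=\lceil2^{c_0/\epsilon}\rceil$.

For b), take $\epsilon=c_1/\log\lambda$. Choose $c_1$ so small that $\epsilon\le\epsilon_0$ and $\epsilon^82^{c_0/\epsilon}>\lambda$ for all $\lambda\ge2$. Then choose $K_1$ so large that $\epsilon^8n>\lambda$ whenever $n\ge K_1\lambda^2$.

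For c), take $\epsilon=c_0/\log n$. □

Part a) answers Q1. Part b) shows that an algorithm with $n\cdot\mathrm{polylog}(n)$ queries loses $\Omega(1/\log\log n)$ in the ratio. We next check that the exponent in Theorem 5.3 has the right order.

**Proposition 5.5.** *For large $n$ and $\log\log n\le1/\epsilon\le\log n$, the optimal query complexity for the ratio $1-1/e-\epsilon$ on the class in Theorem 5.3 is $n\cdot2^{\Theta(1/\epsilon)}$.*

*Proof.* The lower bound is Theorem 5.3. For the upper bound, guess for each part whether the optimum takes nothing, an element of cost $1$, or an element of cost $2$. There are at most $3^{1/\epsilon}$ guesses. Each guess that respects the budget leaves a partition matroid whose independent sets are all feasible.

Kobayashi & Terao (2024, Theorem 1.3) give a randomized $(1-1/e-\epsilon)$-approximation for a monotone objective under a rank-$k$ matroid, with $O((n+k^{3/2})\,\mathrm{poly}(1/\epsilon,\log n))$ value and rank queries. Run it for each such guess and return the best result. In the stated range, $\mathrm{poly}(\log n)\le2^{O(1/\epsilon)}$. □

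Finally, we drop the knapsack. The greedy ratio for a cardinality constraint is $1-1/e+1/(2ek)+O(1/k^2)$. The rank-$k$ analysis of Filmus & Ward (2012) for coverage functions over a matroid has a much smaller surplus over $1-1/e$. We show that, for general submodular functions, a surplus of order $1/k$ requires a number of queries quadratic in $n$.

**Theorem 5.6.** *For every $\delta>0$ there is $k_0$ such that the following holds for all even $k\ge k_0$ and $n\ge2k$. Every randomized algorithm with ratio $1-1/e+\delta/k$ for monotone submodular maximization under a simple partition matroid of rank $k$ has query complexity at least $n^2/k^8$.*

*Proof.* Take $\varphi\equiv1$ and $\gamma=\min\{\delta/18,\,1/100\}$. Since $g$ is monotone, its maximum over independent sets is attained at $s=1$. Lemma 5.2 gives
$$g^*\le1-\frac1e+\frac{15\gamma}{ek}\le1-\frac1e+\frac\delta{3k}.$$
The algorithm must obtain expected value at least $1-1/e+\delta/k-k^{-2}$. By Lemma 5.1, $qk^6/n^2\ge\delta/(2k)$ for large $k$. This implies the claim once $k\ge2/\delta$. □

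## 6. Conclusions

Adding a knapsack with two cost values to a partition matroid changes the price of accuracy in monotone submodular maximization. With $n^{2-\Omega(1)}$ queries, the dependence on $1/\epsilon$ at the ratio $1-1/e-\epsilon$ rises from polynomial to exponential. Our matching upper bound covers only simple partition matroids of rank at most $1/\epsilon$ with costs in $\{1,2\}$. We leave open whether $2^{O(1/\epsilon)}n\cdot\mathrm{polylog}(n)$ queries suffice for arbitrary matroids and costs.

## References

Anonymous. Non-monotone submodular maximization under matroid and knapsack constraints. Manuscript, n.d.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

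Doron-Arad, I., Kulik, A., and Shachnai, H. Lower bounds for matroid optimization problems with a linear constraint. In *ICALP*, 2024.

Ene, A. and Nguyen, H. L. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. In *ICALP*, 2019.

Feldman, M. and Kuhnle, A. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

Filmus, Y. and Ward, J. The power of local search: Maximum coverage over a matroid. In *STACS*, 2012.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Inamdar, T. A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921, 2026.

Jiang, Z., Chen, S., Zhang, H., Yang, W., and Chen, S. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.

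Kobayashi, Y. and Terao, T. Subquadratic submodular maximization with a general matroid constraint. arXiv:2405.00359, 2024.

Li, W., Feldman, M., Kazemi, E., and Karbasi, A. Submodular maximization in clean linear time. In *NeurIPS*, 2022.

Mirzasoleiman, B., Badanidiyuru, A., and Karbasi, A. Fast constrained submodular maximization: Personalized data summarization. In *ICML*, 2016.

Nemhauser, G. L. and Wolsey, L. A. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3):177–188, 1978.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

Peng, B. and Rubinstein, A. A near linear query lower bound for submodular maximization. In *ICML*, 2025.

Sviridenko, M. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32(1):41–43, 2004.

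Terao, T. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1):265–304, 2013.

## A. Proof of Lemma 4.2

Let $x'$ be one of the four states $x$, $x+a$, $x+a'$, $x+a+a'$, and let $z'$ be its value of $z$. Then $|z'-z|\le2/k$. Write
$$Z(x')=P(z')+\frac1k\sum_{l\in\{i,i'\}}\big[w_l(z',x'_l)-w_l(z',x_l)\big],\qquad P(\xi)=\frac1k\sum_lw_l(\xi,x_l).$$

The function $P$ and its first two derivatives are at most $K(1+s)=O^*(1)$ in absolute value. Since $z$ is linear in the state, $P(z')$ has first differences $O^*(1/k)$ and second difference $O^*(1/k^2)$.

Each bracket is a sum of at most two first differences of $w_l$. So the bracket and its $z$-derivative are at most $2K$ in absolute value. Replacing $z'$ by $z$ in the brackets therefore changes $Z(x')$ by $O^*(1/k^2)$. After this replacement, the brackets have total second difference $0$ if $i\ne i'$, and $\delta_t\delta_{t'}w_i(z,x_i)$ if $i=i'$. Thus
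$$\Delta_aZ=O^*(1/k),\qquad\Delta_a\Delta_{a'}Z=\frac{\mathbb 1[i=i']}k\,\delta_t\delta_{t'}w_i(z,x_i)+O^*(1/k^2).$$

The four points $(s,Z)$ lie within $O^*(1/k)$ of each other. On their convex hull, $F(s,Z)=e^{-s}\Gamma(Z)$ has first and second derivatives $O^*(e^{-s})$. This gives $\Delta_aH=O^*(e^{-s}/k)$.

Finally, expand $F$ to first order at the point belonging to $x$. Since $\Delta_a\Delta_{a'}s=0$, we obtain
$$\Delta_a\Delta_{a'}H=e^{-s}\Gamma'(Z)\,\Delta_a\Delta_{a'}Z+O^*(e^{-s}/k^2),$$
and the lemma follows. □
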